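\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,framed,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\mso}{\textsf{MSO}\xspace}
\newcommand{\vs}{1 vs.\ 2 cycles\xspace}
\newcommand{\sep}{\textsf{Separate}\xspace}
\newcommand{\spf}{\textsf{SpanningForest}\xspace}
\newcommand{\refi}{\textsf{Refine}\xspace}
\newcommand{\trim}{\textsf{Trim}\xspace}
\newcommand{\dec}{\textsf{Decompose}\xspace}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\algo}[2]{\begin{framed}\noindent #1\par\vspace{-1.5mm}
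\noindent\hrulefill\begin{enumerate}[leftmargin=*]#2\end{enumerate}\end{framed}}

\begin{document}

\begin{center}
{\LARGE\bf Massively Parallel Tree Decompositions of Graphs\\[1mm]
with Small Treewidth, Degree and Diameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] showed that, on forests of diameter $D$, connectivity and all locally checkable labeling problems take $O(\log D)$ rounds of low-space Massively Parallel Computation (\mpc). We bring log-diameter algorithms to graphs with small separators. Suppose that machines have $n^\delta$ words of memory and unrestricted local running time. For graphs of maximum degree at most $n^{\delta-\varepsilon}$ and treewidth $k\le n^\gamma$, where $\gamma=\gamma(\varepsilon)>0$, we deterministically compute a tree decomposition of width $(k+1)^{O(1)}$ in $O(\log D+\log\log n)$ rounds. The global memory is $O(k(n+m))$ words, and it is $O(n+m)$ if the graph excludes a fixed minor.

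Under the same degree bound, we obtain deterministic algorithms with this runtime and linear global memory for minimum spanning forests of planar graphs and for all monadic second-order optimization problems on graphs of constant treewidth. If $D$ is at most a small power of $n$, the same holds for maximum matching in planar graphs and for planarity testing. No embedding is needed, and $D$ is the unweighted diameter of the input graph, which can be exponentially smaller than that of the minimum spanning forest. The results on spanning forests and matchings extend to every excluded minor when the degree is at most a small power of $n$.

Under the \vs conjecture, the runtime for these problems is optimal for $\log n\le D\le n^{o(1)}$, and the exponent in the degree bound is sharp: minimum spanning forests cannot be computed in $o(\log n)$ rounds on planar graphs of diameter two and degree $n^{\delta+\varepsilon}$.
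\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many graph algorithms cut the input along small separators, summarize each part, and combine the summaries. This method fits parallel machines with limited memory well, provided that the separators can be found quickly. In this work we study how to find them.

We use the Massively Parallel Computation (\mpc) model~\cite{KSV10} in the low-space regime. A graph with $n$ vertices and $m$ edges is spread over machines with $O(n^\delta)$ words of \emph{local memory} each, for a constant $0<\delta<1$. In a round, a machine performs any computation that fits in its memory and then sends and receives $O(n^\delta)$ words. The \emph{global memory} is the sum of the local memories. The \vs conjecture asserts that, for every $\delta<1$ and with polynomial global memory, one cycle of length $n$ cannot be distinguished from two cycles of length $n/2$ in $o(\log n)$ rounds.

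One way around this barrier is to measure the runtime in terms of the largest diameter $D$ of a connected component. Connectivity takes $O(\log D+\log\log n)$ rounds with linear global memory~\cite{ASS18,BDE19,CC22}. On forests much more is known. Balliu, Latypov, Maus, Olivetti and Uitto~\cite{BLMOU23} solve connectivity, rooting and every locally checkable labeling problem in $O(\log D)$ rounds, and Gupta et al.~\cite{GLM23} extend this to a wide range of dynamic programs. In sequential computing, such results carry over from trees to graphs of small treewidth, and from there to planar graphs of small diameter. We show that they also carry over in \mpc, as long as the neighborhood of a vertex fits on a machine with polynomial room to spare.

\begin{framed}
\noindent\textbf{Tree Decompositions.}
For every $0<\varepsilon<\delta$ there is $\gamma>0$ such that, on graphs of maximum degree at most $n^{\delta-\varepsilon}$ and treewidth $k\le n^\gamma$, a tree decomposition of width $(k+1)^{O(1)}$ can be computed deterministically in $O(\log D+\log\log n)$ rounds. The global memory is $O(k(n+m))$, and $O(n+m)$ if a fixed minor is excluded.
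\end{framed}

\paragraph{Small Diameter and Long Paths.}
In a forest of diameter $D$, every path has length at most $D$. This fails once there are cycles. Take a complete binary tree and join its leaves, from left to right, by a path of light edges. The graph is planar and has degree three, constant treewidth and diameter $O(\log n)$. Its minimum spanning tree, however, has diameter $\Theta(n)$. The known log-diameter bounds for computing or verifying a minimum spanning forest depend on the diameter of that forest~\cite{ASS18,CC22,CCMM24}, so they give no improvement over $O(\log n)$ here. On general graphs no improvement is possible under the conjecture, because one or two long cycles can be hidden in a graph of degree three and logarithmic diameter. Our results show that they cannot be hidden in this way in a planar graph.

\begin{framed}
\noindent\textbf{Minimum Spanning Forests of Planar Graphs.}
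On planar graphs of maximum degree at most $n^{\delta-\varepsilon}$, a minimum spanning forest can be computed deterministically in $O(\log D+\log\log n)$ rounds with $O(n+m)$ global memory. Under the \vs conjecture, $o(\log n)$ rounds do not suffice at degree $n^{\delta+\varepsilon}$, even if $D=2$.
\end{framed}

\subsection{Our Contributions}

Fix constants $0<\varepsilon<\delta<1$. We call a vertex a \emph{hub} if its degree exceeds $n^{\delta-\varepsilon}$. Our algorithms accept graphs with hubs, and the following parameter measures their effect.

\begin{definition}[Robust diameter]\label{def:robust}
The \emph{robust diameter} $D^*$ of $G$ is the largest diameter of a component of $G-Z$, over all sets $Z$ of hubs of $G$.
\end{definition}

We always have $D\le D^*<n$. If the maximum degree is at most $n^{\delta-\varepsilon}$, or if $G$ is a forest of any degree, then $D^*=D$.

We say that $G$ has \emph{minor density} at most $\rho$, where $\rho\ge1$, if every simple minor $H$ of $G$ has at most $\rho|V(H)|$ edges. One can take $\rho=k$ for treewidth $k$, $\rho=3$ for planar graphs, and $\rho=O(1)$ whenever a fixed minor is excluded~\cite{Mad67}. All algorithms below are deterministic low-space \mpc algorithms, and none of them needs to know $D$ or $D^*$.

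\begin{theorem}[Tree decompositions]\label{thm:main}
There are constants $\gamma>0$ and $c$, depending only on $\varepsilon$, with the following property. Given $1\le k\le n^\gamma$ and a graph of treewidth at most $k$ and minor density at most $\rho$, a tree decomposition of width less than $(2k+2)^c$ and total size $O(n+m)$ can be computed in $O(\log D^*+\log\log n)$ rounds with $O(\rho(n+m))$ words of global memory.
\end{theorem}

The decomposition comes with a hierarchy of constant depth, on which dynamic programming takes $O(1)$ rounds. For constant treewidth this gives the optimization version of Courcelle's theorem~\cite{Cou90,ALS91}. It covers, for example, maximum-weight independent set, $3$-coloring and Hamiltonian cycle.

\begin{theorem}[Courcelle's theorem]\label{thm:mso}
Fix $k$ and a monadic second-order (\mso) formula $\varphi$ whose free variables are sets of vertices or edges. On graphs of treewidth at most $k$, with constantly many input labels and $O(\log n)$-bit weights, one can find a maximum-weight assignment satisfying $\varphi$, or report that there is none, in $O(\log D^*+\log\log n)$ rounds with $O(n+m)$ words of global memory.
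\end{theorem}

Several central problems have much shorter summaries, and for them the treewidth may be polynomial in $n$.

\begin{theorem}[Polynomial treewidth]\label{thm:apps}
On graphs of treewidth at most $n^\gamma$ and minor density at most $\rho$, the following can be computed in $O(\log D^*+\log\log n)$ rounds with $O(\rho(n+m))$ words of global memory. Weights are nonnegative $O(\log n)$-bit integers.
\begin{enumerate}[label=(\roman*)]
\item A minimum spanning forest, and the connected components of any given subgraph.
\item A maximum-cardinality matching.
\item The weighted distances from a source, also when the edges are directed. Here $D^*$ still refers to the unweighted, undirected graph.
\end{enumerate}
\end{theorem}

In planar graphs, small diameter already implies small treewidth. This leads to the following statement, which makes no assumption on treewidth. An \emph{apex graph} is a graph that becomes planar after deleting one vertex.

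\begin{corollary}[Planar and minor-free graphs]\label{cor:minor}
Let $\gamma'=\min\{\gamma/3,\delta-\varepsilon\}$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $G$ is planar, or more generally excludes a fixed apex graph as a minor, or
\item $G$ excludes any fixed minor and has maximum degree at most $n^{\gamma'}$.
\end{enumerate}
Then the problems in Theorem~\ref{thm:apps}(i) take $O(\log D^*+\log\log n)$ rounds and $O(n+m)$ words of global memory. If $D\le n^{\gamma'}$, so do the problems in (ii) and (iii). Within the same bounds, one can decide whether an arbitrary graph with $D\le n^{\gamma'}$ is planar.
\end{corollary}

To our knowledge, the literature has no $o(\log n)$-round low-space algorithm for minimum spanning forest, maximum matching or planarity on these graphs when no drawing is supplied, even for constant degree and diameter $O(\log n)$. In that case our runtime is $O(\log\log n)$. Finally, each of the three parameters has to be restricted.

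\begin{theorem}[Hardness]\label{thm:hard}
Assume the \vs conjecture, and consider deterministic algorithms with polynomial global memory.
\begin{enumerate}[label=(\roman*)]
\item For $\log n\le D\le n^{o(1)}$, none of the problems in Theorem~\ref{thm:apps} can be solved in $o(\log D)$ rounds on graphs of diameter $O(D)$, constant degree and constant treewidth. The same holds for planarity and for some \mso formula.
\item If $\delta+\varepsilon<1$, a minimum spanning forest cannot be computed in $o(\log n)$ rounds on planar graphs of treewidth three, diameter two and maximum degree at most $n^{\delta+\varepsilon}$.
\item A minimum spanning forest cannot be computed in $o(\log n)$ rounds on general graphs of maximum degree three and diameter $O(\log n)$.
\end{enumerate}
\end{theorem}

Our results have two limitations. First, we use exhaustive search inside the machines, which the model allows. Second, unlike~\cite{BLMOU23}, we keep an additive $\log\log n$ term, which comes from computing spanning forests. This term is $O(\log D)$ if $D\ge(\log n)^{\Omega(1)}$, and in particular on every connected graph of constant degree.

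\subsection{Challenges and Techniques}

The algorithms of~\cite{BLMOU23} shrink a forest by a polynomial factor in each phase, by compressing small subtrees and paths. These parts are attached to the rest by one or two edges, so they have short summaries. In a graph with cycles we can still compute a shallow spanning tree, but its subtrees need not have small boundaries. For example, take three complete binary trees and identify their leaves in order. The treewidth is constant, yet a subtree of any one of the trees has as many outgoing edges as it has vertices, up to a constant factor. A good separator has to cut all three trees at corresponding places. Growing clusters by local contractions can find such places, but it gains only a constant factor per round.

\paragraph{Refining from the Top.}
We use the spanning tree only to obtain a constant number of nested partitions into connected pieces. Contracting the pieces gives a minor, whose treewidth is no larger than that of the input. The coarsest minor fits on one machine. That machine deletes a few pieces so that the rest falls into small groups. Each group is then expanded to the next finer partition, where it again fits on one machine, and so on. The deleted pieces may be huge, so the separator is far from optimal. Still, it contains only an $n^{-\Omega(1)}$ fraction of the vertices, and that is all we need. The degree bound is used to control the size of a piece.

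\paragraph{Progress Measure.}
Once every remaining component fits on a machine, we cut it further until each part has $O(k)$ neighbors. We then replace each part by a clique on its neighbors and repeat on the separator. A phase divides the number of vertices by $n^{\Omega(1)}$, multiplies our bound on the treewidth by $O(k)$, and does not increase distances. Hence a constant number of phases suffices.

\subsection{Further Related Work}

Bateni et al.~\cite{BBD18} gave $O(\log n)$-round \mpc algorithms for dynamic programs on trees. Our cluster tree plays the role of the hierarchical clustering of trees in~\cite{GLM23}. Holm and T\v{e}tek~\cite{HT23} and Chang and Zheng~\cite{CZ24} solve connectivity, minimum spanning forest and other problems in $O(1)$ rounds on planar graphs that come with a geometric drawing, and the latter work covers all $\delta>0$. They obtain their separators from the drawing, whereas we receive only a list of edges.

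On a PRAM, Bodlaender and Hagerup~\cite{BH98} compute tree decompositions of constant width in $O(\log^2n)$ time and decide \mso properties in $O(\log n)$ time. In the \textsf{CONGEST} model, $\widetilde O(D)$ rounds suffice for planar embedding and planar minimum spanning trees~\cite{GH16a,GH16b} and for Courcelle's theorem~\cite{JLMT}.

\paragraph{Origins of the Tools.}
Lifting a separator from a contracted graph is a known sequential technique; the closest use that we know is by Reed and Wood~\cite{RW09}. Our trimming step is the standard construction of a protrusion decomposition~\cite{FLMS12}. We turn a connectivity computation into a spanning forest in the way that paths are recovered from hopsets~\cite{EM21}. Summarizing matchings by a reduced Tutte matrix follows~\cite{Wah13,AKLT15}. We include proofs of these steps in the form that we need.

\section{Overview, Roadmap and Notation}

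\paragraph{Section~\ref{sec:sep}:} We find a separator with a polynomially small fraction of the vertices, such that every remaining component is small and has few neighbors. This is the core of the paper.

\paragraph{Section~\ref{sec:dec}:} We apply the separator algorithm a constant number of times to prove Theorem~\ref{thm:main}. We also arrange the edges in a cluster tree of constant depth.

\paragraph{Section~\ref{sec:apps}:} We solve problems by one upward and one downward pass over the cluster tree, proving Theorems~\ref{thm:mso} and~\ref{thm:apps} and Corollary~\ref{cor:minor}.

\paragraph{Section~\ref{sec:hard}:} We prove Theorem~\ref{thm:hard}. The routine \mpc operations used throughout are collected in Appendix~\ref{sec:mpc}.

\subsection{Definitions and Notation}

Graphs are simple. For a vertex set $A$, we write $N_H(A)$ for the set of vertices outside $A$ that have a neighbor in $A$ in the graph $H$. In runtimes, $\log x$ stands for $\log(x+2)$.

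A \emph{tree decomposition} of $H$ is a rooted tree whose nodes carry vertex sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any vertex $x$ form a nonempty subtree. We write $\tp(x)$ for the highest node of this subtree. A \emph{$\kappa$-decomposition} has bags of size at most $\kappa$, that is, width at most $\kappa-1$. If $H$ has a $\kappa$-decomposition, then so does every minor of $H$, and $H$ has minor density at most $\kappa$. Every clique $K$ lies in some bag. All nodes $\tp(x)$ with $x\in K$ are ancestors of that bag, so the deepest of them also contains $K$.

The \emph{torso} of $H$ on a vertex set $X$ is the graph on $X$ in which two vertices are adjacent if $H$ has a path between them with no inner vertex in $X$. Equivalently, we delete each component of $H-X$ and turn its neighborhood into a clique. For $X'\subseteq X$, taking the torso on $X$ and then on $X'$ gives the torso on $X'$.

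\paragraph{Parameters.}
The letter $n$ always denotes the number of vertices of the input graph, and we assume that it is larger than a suitable constant. We set
\[
b=\lceil n^{\varepsilon/10}\rceil,\qquad
d=\lceil n^{\delta-\varepsilon}\rceil\, b,\qquad
W=(d+2)b^2,
\]
\[
J=\lceil 10/\varepsilon\rceil,\qquad
\ell=2J+1,\qquad
\gamma=\frac{\varepsilon}{200(\ell+1)},\qquad
w=(2k+2)^{\ell+1}.
\]
For $1\le k\le n^\gamma$, these choices give
\begin{equation}\label{eq:par}
b^J\ge n,\qquad Wb^2=O(n^{\delta-\varepsilon/2}),\qquad w\le b^{1/10}.
\end{equation}
In particular, $O(Wb^2)$ words fit on one machine.

\section{The Separator Problem}\label{sec:sep}

This section proves the following lemma.

\begin{lemma}[\sep]\label{lem:sep}
Let $H$ be a graph with $N\le n$ vertices and minor density at most $\rho$. Suppose that $H$ has a $\kappa$-decomposition, where $\kappa\le b^{1/10}$, and that deleting all vertices of degree more than $d$ leaves components of diameter at most $\hat D$. In $O(\log\hat D+\log\log n)$ rounds and with $O(\rho N)$ words of global memory, we can compute a set $X$ with $|X|\le N/\sqrt b$ such that every component $B$ of $H-X$ satisfies
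\[
|B|\le W,\qquad |N_H(B)|\le2\kappa,\qquad \deg_H(v)\le b\ \text{ for all }v\in B.
\]
The algorithm is given $\kappa$, but no decomposition.
\end{lemma}

\subsection{Definitions and Structural Results}

We start with two standard facts.

\begin{lemma}\label{lem:split}
Let $H$ have a $\kappa$-decomposition and nonnegative vertex weights of total $\omega$. There is a set of at most $\kappa\omega/W$ vertices whose deletion leaves components of weight at most $W$. If $\omega\le W$, the empty set works.
\end{lemma}

\begin{proof}
While the remaining weight exceeds $W$, take a lowest node $t$ such that the remaining vertices in the bags of its subtree weigh more than $W$. Delete the bag of $t$, and set aside the other vertices of the subtree. Each component that is set aside lies in the subtree of one child of $t$, so it weighs at most $W$. Every step deletes at most $\kappa$ vertices and reduces the remaining weight by more than $W$.
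\end{proof}

\begin{lemma}\label{lem:wide}
Let $H$ have minor density at most $\rho$, and let $Y\subseteq V(H)$. The sum of $|N_H(C)|$, over the components $C$ of $H-Y$ with $|N_H(C)|>2\rho$, is at most $2\rho|Y|$.
\end{lemma}

\begin{proof}
Let there be $q$ such components and let $e\ge2\rho q$ be the sum. Contract each of them and delete the other components. This minor has $|Y|+q$ vertices and at least $e$ edges, so $e\le\rho|Y|+\rho q\le\rho|Y|+e/2$.
\end{proof}

Next we define nested partitions of a rooted tree.

\begin{definition}[Heads and pieces]
Let $T$ be a rooted tree whose vertices are numbered $0,\dots,|T|-1$ in preorder. For $0\le j\le J$, let $M_j(v)$ be the set of multiples of $b^j$ among the numbers in the subtree of $v$. A vertex $v$ is a \emph{$j$-head} if it is the root, or if $M_j(v)$ is nonempty and differs from $M_j(\mathrm{parent}(v))$. The \emph{$j$-pieces} are the subtrees obtained by cutting the edge above every non-root $j$-head.
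\end{definition}

\begin{lemma}\label{lem:pieces}
Let $T$ have at most $n$ vertices and maximum degree at most $d$.
\begin{enumerate}[label=(\roman*)]
\item The $0$-pieces are single vertices, $T$ is the only $J$-piece, and every $(j-1)$-piece lies in a $j$-piece.
\item There are at most $2\lceil|T|/b^j\rceil-1$ many $j$-pieces.
\item Every $j$-piece has at most $(d+2)b^j$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every vertex is a $0$-head. Since $b^J\ge n$, only the root is a $J$-head. The set $M_j(v)$ consists of the multiples of $b^j$ in $M_{j-1}(v)$, so every $j$-head is a $(j-1)$-head.

(ii) Distinct $j$-heads have distinct nonempty sets $M_j$. These sets form a laminar family on $\lceil|T|/b^j\rceil$ elements.

(iii) Consider the piece with head $v$. The vertices $x$ with $M_j(x)=M_j(v)$ form a path from $v$ down to a vertex $u$. The piece is the subtree of $v$, minus the subtrees of those children of $u$ whose set $M_j$ is nonempty. No vertex of the piece other than $u$ is numbered by a multiple of $b^j$. Subtrees are intervals in preorder. Removing $u$ and at most $d$ subtrees from the interval of $v$ therefore leaves at most $d+2$ intervals, each with at most $b^j-1$ numbers.
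\end{proof}

\subsection{Separator: The Algorithm}

\algo{$\sep(H,\kappa)$}{
\item Let $Z$ be the set of vertices of degree more than $d$. Compute $\mathcal T\gets\spf(H-Z)$.
\item $Y\gets\refi(H,\mathcal T)$\\ \textit{// Every component of $H-Y$ now fits on a machine, together with its neighbors.}
\item Return $X\gets\trim(H,Y)$\\ \textit{// Every component of $H-X$ has at most $2\kappa$ neighbors.}
}

The three subroutines have the following guarantees. In Lemmas~\ref{lem:refine} and~\ref{lem:trim}, the graph $H$ is as in Lemma~\ref{lem:sep}, and the global memory is linear in its size.

\begin{lemma}[\spf]\label{lem:forest}
Consider a graph with $N\le n$ vertices, minor density at most $\rho$, and components of diameter at most $\hat D$. A rooted spanning tree of depth $((\hat D+1)\log n)^{O(1)}$ for each component can be computed in $O(\log\hat D+\log\log n)$ rounds with $O(\rho N)$ words of global memory.
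\end{lemma}

\begin{lemma}[\refi]\label{lem:refine}
Given rooted spanning trees of depth at most $h$ for the components of $H-Z$, we can compute in $O(\log h)$ rounds a set $Y$ of at most $(4J+3)\kappa N/b$ vertices. It contains all vertices of degree more than $b$, and every component of $H-Y$ has at most $W$ vertices. Each vertex outside $Y$ learns its component.
\end{lemma}

\begin{lemma}[\trim]\label{lem:trim}
Given the output of Lemma~\ref{lem:refine}, we can compute in $O(1)$ rounds a set $X\supseteq Y$ with $|X|\le5\kappa^2|Y|$ such that every component of $H-X$ has at most $2\kappa$ neighbors. Each vertex outside $X$ learns its component.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
The three lemmas give the runtime, the memory bound and the properties of the components. Since $\kappa\le b^{1/10}$ and $J$ is constant, we have $|X|\le5(4J+3)\kappa^3N/b\le N/\sqrt b$.
\end{proof}

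\subsection{Separator: A Shallow Spanning Forest}\label{sec:forest}

We run a connectivity algorithm, record its history, and undo it. A \emph{local step} turns a graph $Q$ into a graph $Q'$ in one of two ways.
\begin{itemize}
\item An \emph{expansion} adds edges, each between the ends of a recorded walk of length two.
\item A \emph{relabeling} assigns to each vertex $u$ a vertex $f(u)$, together with a recorded walk of length at most two between them. The vertices of $Q'$ are the images under $f$. Each edge $\{u,v\}$ is replaced by $\{f(u),f(v)\}$, and loops and duplicates are dropped.
\end{itemize}
In both cases $V(Q')\subseteq V(Q)$, each component of $Q$ contains exactly one component of $Q'$, and each edge of $Q'$ has a recorded walk of length at most five in $Q$ between its ends. We use the following published results.

\begin{lemma}[\cite{BDE19,CC22}]\label{lem:cc}
The following can be done deterministically on graphs with at most $n$ vertices, using global memory linear in the size of the graph.
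\begin{enumerate}[label=(\roman*)]
\item In a graph of maximum degree two, a matching with at least one eighth of the edges can be found in $O(1)$ rounds.
\item If all components have diameter at most $\hat D$, they can be turned into cliques by $O(\log\hat D+\log\log n)$ local steps, each taking $O(1)$ rounds.
\end{enumerate}
\end{lemma}

Part (i) is \cite[Theorem~4.2]{CC22}. Part (ii) describes the algorithm of \cite[Theorem~6.5]{CC22}, which is that of Behnezhad et al.~\cite[Sections~3.1 and~4]{BDE19} with its two random choices made deterministically. Its preprocessing contracts vertices into neighbors. Its routine Connect2Hops is an expansion, RelabelInterLevel relabels a vertex to a neighbor, and RelabelIntraLevel relabels a vertex to a leader within two hops. A vertex at distance two is always found through a common neighbor, which we record.

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
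\emph{Making room for the history.}
We first contract edges. Whenever a vertex becomes isolated, we set it aside. Suppose that $N'$ vertices remain, and let each of them point to a neighbor. If at least $N'/4$ vertices receive no pointer, contract each of them along its own pointer. Otherwise, let every vertex that receives a pointer keep one of them. The kept pointers form a graph of maximum degree two with at least $3N'/8$ edges, and we contract a matching of size at least $3N'/64$ given by Lemma~\ref{lem:cc}(i).

Either contraction is a relabeling and produces a minor. After $i$ contractions there are at most $(61/64)^iN$ vertices, and at most $\rho$ times as many edges. We perform $O(\log\log n)$ contractions, so that at most $N/\log n$ vertices remain. All graphs so far occupy $O(\rho N)$ words in total.

Now apply Lemma~\ref{lem:cc}(ii), and finally relabel each clique to its smallest vertex. These are $O(\log n)$ steps on graphs of size $O(\rho N/\log n)$, so their history also occupies $O(\rho N)$ words. Altogether, $t=O(\log\hat D+\log\log n)$ local steps have reduced each component to one vertex, which we call its root.

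\emph{Undoing the steps.}
Going backwards, we maintain a nonnegative integer \emph{value} at each vertex. Roots have value zero, and every other vertex has a neighbor of smaller value as its parent. Suppose that we have values $g'$ for $Q'$, and that $Q'$ arose from $Q$ by a local step. Consider the following walks $x_0,\dots,x_r$ in $Q$:
\begin{itemize}
\item for each non-root $v$ of $Q'$, the recorded walk from the parent of $v$ to $v$;
\item for each vertex $u$ of $Q$ that is not in $Q'$, the recorded walk from $f(u)$ to $u$.
\end{itemize}
For $1\le a\le r$, such a walk offers $x_a$ the value $5g'(x_0)+a$ and the parent $x_{a-1}$. Every non-root of $Q$ receives an offer and accepts the smallest one. This defines values $g$ on $Q$.

For every vertex $v$ of $Q'$ we have $g(v)\le5g'(v)$. This is clear for roots, and a vertex $v$ with parent $p$ is offered at most $5g'(p)+5\le5g'(v)$. Hence $g(x_a)\le5g'(x_0)+a$ holds along every walk, also for $a=0$. It follows that each accepted parent has a smaller value than its child.

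In each step, the largest value grows from $y$ to at most $5y+5$. We end with one rooted spanning tree per component, of depth at most $5^{t+1}$. Undoing a step takes $O(1)$ rounds and memory linear in its record.
\end{proof}

\subsection{Separator: Refining from the Top}

The following procedure runs in parallel on all components of $H-Z$. We describe it for one component with spanning tree $T$. For $j\ge1$, the \emph{weight} of a $j$-piece is the number of $(j-1)$-pieces inside it. A $0$-piece has weight one.

\algo{$\refi(H,\mathcal T)$}{
\item Compute the $j$-pieces of $T$ and their weights for $0\le j\le J$. Start with one \emph{group}, which consists of the only $J$-piece.
\item For $j=J,\dots,0$, do the following for every group of $j$-pieces.
\begin{enumerate}
\item Form the graph whose vertices are the pieces of the group, where two pieces are adjacent if an edge of $H$ joins them. Send it to one machine.
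\item Delete the set of pieces given by Lemma~\ref{lem:split}.
\item If $j\ge1$, form one new group for each remaining component. It consists of all $(j-1)$-pieces inside that component.
\end{enumerate}
\item Let $Y$ consist of the vertices in deleted pieces and the vertices of degree more than $b$ in $H$.
}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
The tree $T$ has degree at most $d$, so Lemma~\ref{lem:pieces} applies. Step~1 takes $O(\log h)$ rounds by pointer doubling (Appendix~\ref{sec:mpc}).

At the start of each iteration, every group has at most $W$ pieces and no edge joins different groups. This holds initially, and Steps~2(b) and~2(c) preserve it by the definition of the weights. Pieces are disjoint and connected, so the graph in Step~2(a) is a minor of $H$. It therefore has a $\kappa$-decomposition and at most $\kappa W$ edges. It fits on a machine, which finds a $\kappa$-decomposition by exhaustive search. Thus an iteration takes $O(1)$ rounds.

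After iteration $0$, each remaining component has at most $W$ vertices and lies on one machine. Since $d\ge b$, we have $Z\subseteq Y$. Every component of $H-Y$ is therefore contained in one of these components, and it can be identified locally.

It remains to bound $|Y|$. Consider an iteration $j\ge1$. If $|T|\le b^{j-1}$, the total weight is one and nothing is deleted. Otherwise, by Lemma~\ref{lem:pieces}(ii), the total weight of all groups is at most $4|T|/b^{j-1}$. By Lemmas~\ref{lem:split} and~\ref{lem:pieces}(iii), the number of vertices in the deleted pieces is at most
\[
\frac{\kappa}{W}\cdot\frac{4|T|}{b^{j-1}}\cdot(d+2)b^j=\frac{4\kappa|T|}{b}.
\]
Iteration $0$ deletes at most $\kappa|T|/W\le\kappa|T|/b$ vertices. Finally, $H$ has at most $\kappa N$ edges, and so at most $2\kappa N/b$ vertices of degree more than $b$. Summing over all iterations and all trees gives $|Y|\le(4J+3)\kappa N/b$.
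\end{proof}

\subsection{Separator: Trimming the Boundaries}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Components of $H-Y$ with at most $2\kappa$ neighbors are left unchanged. For any other component $C$, let $H_C$ be the graph on $C\cup N_H(C)$ formed by the edges with an end in $C$. It has at most $Wb$ edges. We send it to one machine, which finds a $\kappa$-decomposition of it.

For each vertex of $N_H(C)$, mark one node whose bag contains it, and then close the set of marked nodes under lowest common ancestors. At most $2|N_H(C)|$ nodes are marked. Every maximal subtree of unmarked nodes is adjacent to at most two marked nodes: one above it, and at most one below it, since the lowest common ancestor of two such nodes would lie in the subtree. Let $X$ consist of $Y$ and the vertices in all marked bags. By Lemma~\ref{lem:wide} with $\rho=\kappa$,
\[
|X|\le|Y|+2\kappa\cdot2\kappa|Y|\le5\kappa^2|Y|.
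\]

Let $B\subseteq C$ be a component of $H-X$. It is connected and avoids the marked bags, so all bags that meet $B$ lie in one maximal unmarked subtree. A neighbor of $B$ occurs in this subtree and also in a marked bag. It therefore occurs in one of the at most two marked bags adjacent to the subtree. Hence $|N_H(B)|\le2\kappa$.
\end{proof}

\section{Tree Decompositions}\label{sec:dec}

Let $G=(V,E)$ be as in Theorem~\ref{thm:main}. For $0\le i\le\ell$, put $\kappa_i=(k+1)(2k+2)^i$. By~\eqref{eq:par}, we have $2\kappa_i\le w\le b^{1/10}$.

\algo{$\dec(G,k)$}{
\item Set $X_0\gets V$ and $G_0\gets G$.
\item For phases $i=0,\dots,\ell-1$:
\begin{enumerate}
\item $X_{i+1}\gets\sep(G_i,\kappa_i)$
\item Let $G_{i+1}$ be the torso of $G_i$ on $X_{i+1}$.
\end{enumerate}
\item Decompose each component of each graph $G_i-X_{i+1}$ on one machine, and link the results as in Section~\ref{sec:link}.
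}

Note that $G_i$ is the torso of $G$ on $X_i$. We call the components of $G_i-X_{i+1}$ the \emph{blocks} of phase $i$. The \emph{border} of such a block $B$ is $\beta(B)=N_{G_i}(B)$.

\subsection{The Phases}

\begin{lemma}\label{lem:inv}
The following hold for every $i\le\ell$.
\begin{enumerate}[label=(\roman*)]
\item Every component of $G-X_i$ has at most $(2k+2)^i$ neighbors in $G$.
\item The graph $G_i$ has a $\kappa_i$-decomposition.
\item Deleting from $G_i$ its vertices of degree more than $d$ leaves components of diameter at most $D^*$.
\end{enumerate}
In particular, Lemma~\ref{lem:sep} applies in every phase, with $\hat D=D^*$.
\end{lemma}

\begin{proof}
We first show that (i) implies (ii) and (iii). Contract each component $A$ of $G-X_i$ to a vertex, and take a $(k+1)$-decomposition of this minor. In every bag, replace each contracted vertex $A$ by the set $N_G(A)$. The bags containing a vertex $x\in X_i$ remain connected, because $x$ shared a bag with every $A$ adjacent to it. Each set $N_G(A)$ now lies in a bag. We have obtained a tree decomposition of $G_i$ with bags of size at most $(k+1)(2k+2)^i$, which proves (ii).

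By (i), each edge of $G$ at a vertex $x\in X_i$ gives rise to at most $(2k+2)^i\le b$ neighbors of $x$ in $G_i$. So the set $Z$ of vertices of degree more than $d$ in $G_i$ consists of hubs of $G$. Two vertices that are connected in $G_i-Z$ are connected in $G-Z$, and hence by a path in $G-Z$ of length at most $D^*$. The vertices of $X_i$ on that path form a path in $G_i-Z$. This proves (iii).

We prove (i) by induction. It is vacuous for $i=0$. Assume it for some $i<\ell$, so that Lemma~\ref{lem:sep} applies in phase $i$, and let $A$ be a component of $G-X_{i+1}$. If $A$ avoids $X_i$, then it is a component of $G-X_i$ and we are done. Otherwise $B=A\cap X_i$ is a block of phase $i$. Each $x\in N_G(A)$ has a path through $A$ to $B$, and the first vertex of $B$ on this path is adjacent to $x$ in $G_i$. Thus $|N_G(A)|\le|\beta(B)|\le2\kappa_i=(2k+2)^{i+1}$.
\end{proof}

\begin{lemma}\label{lem:phases}
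The blocks partition $V$. The phases take $O(\log D^*+\log\log n)$ rounds and $O(\rho(n+m))$ words of global memory.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sep}, $|X_i|\le n/b^{i/2}$. Since $\ell>2J$, the set $X_\ell$ is empty, so the blocks partition $V$. The runtime follows from Lemma~\ref{lem:inv}, as $\ell$ is constant.

To build a torso, we list all pairs in each border and remove duplicates. In a phase $i\ge1$, the graph has minor density at most $\kappa_i$ and the borders have size at most $2\kappa_i$. The whole phase then needs $O(\kappa_i^2|X_i|)=O(n)$ words.

In phase $0$, the call to \sep needs $O(\rho n)$ words, and we have to bound $\sum_B|\beta(B)|^2$. Since $\sum_B|\beta(B)|\le m$, the blocks with $|\beta(B)|\le2\rho$ contribute at most $2\rho m$. By Lemma~\ref{lem:wide}, the other blocks contribute at most $2\kappa_0\cdot2\rho|X_1|=O(\rho n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:link}

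The following observation keeps the output linear in size.

\begin{observation}\label{obs:few}
A graph with $N$ vertices and a $\kappa$-decomposition has a $3\kappa$-decomposition with at most $N/\kappa+1$ nodes.
\end{observation}

\begin{proof}
By inserting copies and subsets of bags, make the tree binary and ensure that each node is $\tp(x)$ for at most one vertex $x$. Going upwards, cut off the remaining subtree of a node as soon as it contains $\kappa$ such tops. It then contains at most $2\kappa-1$ of them. Merge each resulting part into one node. Every vertex of a merged bag has its top in the part or belongs to the highest bag of the part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each block $B$ of phase $i$, one machine computes a decomposition of $G_i[B]$ as in Observation~\ref{obs:few} and adds $\beta(B)$ to every bag. We call these the bags of $B$. Each has size at most $5\kappa_i\le w$. If $|B|<\kappa_i$, there is a single bag, of size $|B|+|\beta(B)|$. Otherwise the bags have total size at most $10|B|$. The borders have total size at most $m$ in phase $0$ and at most $w|X_1|\le n$ in the other phases. So all bags together have size $O(n+m)$.

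Let $K$ be a nonempty border or the pair of ends of an edge of $G$. Let $j$ be the earliest phase that has a block meeting $K$. Then $K\subseteq X_j$, and $K$ is a clique of $G_j$. Hence exactly one block $P$ of phase $j$ meets $K$, and $K\subseteq P\cup\beta(P)$. In the decomposition of $P$, the deepest node $\tp(x)$ with $x\in K\cap P$ contains $K$. We call this node the \emph{home} of $K$. It is found with one lookup per vertex of $K$.

For every block $B$ with a nonempty border, attach the root of its decomposition to the home of $\beta(B)$, which belongs to a block of a later phase. Attach all other blocks to a new root with an empty bag. The result is a tree, and every edge of $G$ lies in its home.

Finally, let $x$ be a vertex of a block $P$. It occurs in a connected set of bags of $P$, and in all bags of the blocks $B$ with $x\in\beta(B)$. Each such $B$ is attached to a bag that contains $x$ and belongs to a later phase. Following these attachments, we eventually reach $P$, so the bags containing $x$ are connected. We have a $w$-decomposition of $G$, and the theorem follows from Lemma~\ref{lem:phases} with $c=\ell+1$.
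\end{proof}

\subsection{The Cluster Tree}

The decomposition may be deep, and a node may have very many children. We now regroup it for dynamic programming. The \emph{boundary} $\partial F$ of an edge set $F\subseteq E$ is the set of vertices incident both to $F$ and to $E\setminus F$. Let $R=2Wb$.

\begin{definition}[Cluster tree]\label{def:cluster}
A \emph{cluster tree} of $G$ is a rooted tree of depth $O(1)$ with $O((n+m)/\sqrt b)$ nodes. Each node stands for an edge set, called a \emph{cluster}, such that
\begin{enumerate}[label=(\roman*)]
\item the root is $E$, and every inner cluster is partitioned by its at most $R$ children;
\item every leaf has at most $R$ edges;
\item every cluster $F$ satisfies $|\partial F|\le w$.
\end{enumerate}
Only the leaves store their edges explicitly.
\end{definition}

\begin{lemma}\label{lem:cluster}
After \dec, a cluster tree can be built in $O(1)$ rounds with $O(n+m)$ words of global memory.
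\end{lemma}

\begin{proof}
For a block $B$, let $E(B)$ be the set of edges whose home lies in the subtree that starts at the root of $B$. If $B$ belongs to phase $0$, then nothing is attached to it, and all its vertices have degree at most $b$. In that case $|E(B)|\le Wb=R/2$.

Let $t$ be the global root or a node of a block of phase at least one. The \emph{items} of $t$ are the single edges with home $t$ and the sets $E(B)$ for the blocks $B$ attached to $t$. By the connectivity property of tree decompositions, any union of items of $t$ has its boundary inside the bag of $t$. Likewise, $\partial E(B)$ lies in the root bag of $B$.

Call an item \emph{small} if it is a single edge or comes from a block of phase $0$. If the small items of $t$ have $m_t$ edges in total, we pack them by prefix sums into at most $2m_t/R+1$ leaves of at most $R$ edges each. Over these leaves and the other items of $t$, we build a balanced $R$-ary tree, whose root we call $E(t)$. Its depth is constant, since $R\ge n^{\varepsilon/10}$. For each block $P$ of phase at least one, we make $E(P)$ the parent of the clusters $E(t)$ of its at most $W+1\le R$ nodes $t$. Empty clusters are dropped.

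Phases decrease along a path from the root, so the depth is constant. There are $O(|X_1|+1)$ nodes $t$ and blocks $P$ as above. The number of clusters is therefore $O(m/R+|X_1|+1)=O((n+m)/\sqrt b)$.
\end{proof}

\subsection{Detecting Failure}

For Corollary~\ref{cor:minor}, we also run the algorithm on graphs that may violate its assumptions.

\begin{observation}\label{obs:abort}
Given any graph and parameters $k\le n^\gamma$ and $\rho$, the algorithm can be run within the round and memory bounds of Theorem~\ref{thm:main} so that it either returns a cluster tree or aborts. It aborts only if the treewidth exceeds $k$ or the minor density exceeds $\rho$.
\end{observation}

\begin{proof}
The two assumptions are used in two ways. They ensure that graphs held by a single machine have $\kappa_i$-decompositions, which that machine tests. They also bound the numbers of vertices, edges and border pairs in the intermediate graphs and sets. We count each of these before the corresponding data is created or gathered. If a test fails or a count exceeds its proved bound, we abort. Otherwise all steps go through. In particular, borders have size at most $2\kappa_i$ by construction, which is all that parts (i) and (iii) of Lemma~\ref{lem:inv} require. So the round bound still holds.
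\end{proof}

\section{Solving Problems on the Cluster Tree}\label{sec:apps}

In an \emph{upward pass}, every leaf computes a message from its edges, and every inner cluster computes a message from those of its children. In a \emph{downward pass}, every cluster computes messages for its children from what it has received so far.

\begin{observation}\label{obs:pass}
A pass with messages of $O(w^3)$ words takes $O(1)$ rounds and $O(n+m)$ words of global memory.
\end{observation}

\begin{proof}
By~\eqref{eq:par}, $w^3\le\sqrt b$. A cluster handles $O(R\sqrt b)=O(Wb^2)$ words, there are $O((n+m)/\sqrt b)$ messages, and the depth is constant.
\end{proof}

If $F$ has children $F_1,\dots,F_r$, then $\partial F\subseteq\bigcup_j\partial F_j$, and a vertex shared by two children lies in the boundary of both. A first upward pass computes all boundaries: each cluster reports its boundary vertices, with their degrees in the cluster and in $G$. We identify $F$ with the graph formed by its edges. We assume that $G$ has no isolated vertices. They matter only for Theorem~\ref{thm:mso}, where we give each of them a specially labeled dummy neighbor that the formula ignores.

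\subsection{Monadic Second-Order Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
Here $w$ and $\rho$ are constants. Let $q$ be the quantifier rank of $\varphi$. Consider a cluster $F$, with its boundary ordered by identifier, and an assignment to the free variables within $F$. The \emph{type} of this structure is its equivalence class with respect to \mso formulas of rank at most $q$. There are constantly many types, and a type records which boundary vertices belong to which free variables. We use the standard composition theorem (see~\cite{CE12}): if structures are glued along boundary vertices on which their assignments agree, and some vertices are then removed from the boundary, the resulting type depends only on the types of the parts and on the gluing pattern.

In the upward pass, $F$ reports for each type the largest weight of an assignment of that type, not counting vertices of $\partial F$. A leaf finds these values by enumeration. An inner cluster enumerates all consistent choices of one type per child. For each choice, it adds the reported weights and the weights of the vertices in $\bigcup_j\partial F_j\setminus\partial F$. It finds the resulting type by gluing constant-size representatives. These computations use linear space.

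The root chooses the best type that satisfies $\varphi$, if there is one. In the downward pass, each cluster sends its children the types that attain the optimum for its own type, and the leaves output the assignment.
\end{proof}

\subsection{Spanning Forests and Paths}

\begin{proof}[Proof of Theorem~\ref{thm:apps}(i) and (iii)]
Build a cluster tree with $k=\lfloor n^\gamma\rfloor$. View each edge as two arcs, where the weight $\infty$ means that an arc is absent. Define the length of a path as either the sum or the maximum of its weights; the argument is the same for both. Add a source $\sigma$ with an arc to every vertex $v$, place a copy of this arc in each leaf incident to $v$, and add $\sigma$ to every boundary.

Let $I_F$ be the complete digraph on $\partial F$ weighted by the distances within $F$, and let $O_F$ be the one weighted by the distances within the complement of $F$. Both have $O(w^2)$ arcs. A path can be split at the vertices where it changes from one child of $F$ to another, or enters or leaves $F$, and these are boundary vertices of the parts involved. Hence $I_F$ can be computed from $\bigcup_jI_{F_j}$ in an upward pass. Similarly, $O_{F_j}$ can be computed from $O_F\cup\bigcup_{j'\ne j}I_{F_{j'}}$ in a downward pass. From $F\cup O_F$, a leaf $F$ obtains the true distance between any two of its vertices, including $\sigma$.

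For a minimum spanning forest, make the weights distinct using identifiers, and take the maximum as the length. An edge is in the forest exactly if its weight equals the distance between its ends. For the components of a subgraph, again take the maximum. Give weight $0$ to the edges of the subgraph and $\infty$ to the other edges, and let the arc from $\sigma$ to $v$ carry the identifier of $v$. The distance from $\sigma$ to a vertex is then the smallest identifier in its component. For (iii), take the sum, and let the only finite arc out of $\sigma$ be one of weight $0$ to the given source.
\end{proof}

\subsection{Maximum Matching}

For $A\subseteq\partial F$, let $\mu_F(A)$ be the size of a largest matching in $F$ that avoids $A$. The table of $\mu_F$ may have $2^w$ entries, but it has a short description.

\begin{lemma}\label{lem:tutte}
For every cluster $F$ there are an integer $a\le n$, a prime $p\le2^{w+1}n$, and a square matrix $M$ over $\mathbb F_p$, indexed by $\partial F$ and at most $w$ further elements, such that
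\[
2\mu_F(A)=a+\rank(M-A)\qquad\text{for all }A\subseteq\partial F.
\]
Here $M-A$ is $M$ without the rows and columns in $A$. The triple $(a,p,M)$ occupies $O(w^3)$ words.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $2^wn<p\le2^{w+1}n$. The Tutte matrix $T$ of $F$ is the skew-symmetric matrix with one indeterminate per edge. The rank of $T-A$ is $2\mu_F(A)$~\cite{Lov79}. For each $A$, choose a nonzero minor of $T-A$ of that order. The product of these minors is a nonzero polynomial of degree at most $2^wn<p$, so some substitution from $\mathbb F_p$ keeps it nonzero. Substitution cannot increase a rank. From now on $T$ denotes the substituted matrix, which thus satisfies $\rank(T-A)=2\mu_F(A)$ for every $A$.

Let $U=V(F)\setminus\partial F$ and $a=\rank T[U]$. Since $T[U]$ is skew-symmetric, it has a nonsingular principal submatrix $T[U_0]$ with $|U_0|=a$. Let $T'$ be the Schur complement of $T[U_0]$ in $T$. It is skew-symmetric, its principal submatrix on $U\setminus U_0$ is zero, and $\rank(T-A)=a+\rank(T'-A)$.

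The rows of $T'$ indexed by $U\setminus U_0$ are supported on $\partial F$, so at most $w$ of them span all the others. By skew-symmetry, the corresponding columns span the other columns indexed by $U\setminus U_0$. Deleting those other rows and columns changes none of the ranks $\rank(T'-A)$, and it gives $M$. This matrix has at most $4w^2$ entries of $O(w+\log n)$ bits each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apps}(ii)]
Let $F$ have children $F_1,\dots,F_r$, and let $A\subseteq\partial F$. An \emph{allocation} gives each vertex of $\bigcup_j\partial F_j\setminus A$ to one child whose boundary contains it. Let $A_j$ be the set of vertices of $\partial F_j$ that are not given to $F_j$. Then
\begin{equation}\label{eq:match}
\mu_F(A)=\max_{\text{allocations}}\ \sum_{j=1}^r\mu_{F_j}(A_j).
\end{equation}
Indeed, matchings in the graphs $F_j-A_j$ are vertex-disjoint and avoid $A$. Conversely, a matching in $F-A$ defines an allocation that gives each matched vertex to the child containing its matching edge.

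In the upward pass, every cluster reports a triple as in Lemma~\ref{lem:tutte}. A leaf can evaluate $\mu_F(A)$ directly, and an inner cluster can evaluate it by~\eqref{eq:match}. The cluster enumerates candidate triples and tests each of them on all sets $A$, one set at a time. This fits in local memory, and it succeeds by the lemma.

In the downward pass, the root starts with $A=\emptyset$. A cluster that receives $A$ picks an optimal allocation and sends $A_j$ to $F_j$. A leaf that receives $A$ outputs a maximum matching of $F-A$. By~\eqref{eq:match}, the union of these matchings is a maximum matching of $G$.
\end{proof}

\subsection{Planar and Minor-Free Graphs}

We need the following published results.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Graphs that exclude a fixed apex graph as a minor, and in particular planar graphs, have treewidth $O(D)$~\cite{DH04}.
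\item A graph of maximum degree $\Delta$ that excludes a fixed minor is a subgraph of the strong product of a path and a graph of treewidth $O(\Delta)$~\cite{DEMWW22}.
\item For every planar graph $F$ and vertex set $U\subseteq V(F)$, there is a \emph{certificate} $C$ of size $O(|U|)$. This is a graph containing $U$ such that, for every graph $Q$ that meets $F$ and $C$ only within $U$, the union $F\cup Q$ is planar if and only if $C\cup Q$ is planar~\cite{GIS99,EGIS96}.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
In case (a) the treewidth is $O(D)$. In case (b), a component of $G$ projects to at most $D+1$ vertices of the path in Lemma~\ref{lem:known}(ii), so the treewidth is $O(\Delta D)$. In both cases $\rho=O(1)$, and $D\le n^{\gamma'}$ implies that the treewidth is at most $n^\gamma$. Theorem~\ref{thm:apps} then applies.

For the problems in (i) and arbitrary $D$, apply Observation~\ref{obs:abort} with $k=\lfloor n^\gamma\rfloor$. If we obtain a cluster tree, we proceed as before. Otherwise $D^*\ge D>n^{\gamma'}$, and we can afford $O(\log n)$ rounds. We then repeat the contraction step from the proof of Lemma~\ref{lem:forest}, with every vertex pointing along its lightest edge, until no edge is left. This is a form of Bor\r{u}vka's algorithm, and the contracted edges form the minimum spanning forest. Applied to a subgraph, the same contractions identify its components.

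To test planarity when $D\le n^{\gamma'}$, apply Observation~\ref{obs:abort} with $k=\lfloor n^\gamma\rfloor$ and $\rho=3$. If the algorithm aborts, $G$ is not planar. Otherwise we perform an upward pass in which each cluster $F$ either reports that it is nonplanar or reports a certificate for $(F,\partial F)$. An inner cluster glues the certificates of its children along their boundaries, keeping all other vertices distinct. Replacing the children one at a time shows that the glued graph behaves like $F$ in every union along $\partial F$. If the glued graph is nonplanar, then so is $F$. Otherwise a certificate for it is a certificate for $F$. The graph $G$ is planar exactly if no cluster reports nonplanarity.
\end{proof}

\section{Conditional Hardness Results}\label{sec:hard}

For the dependence on $D$, we reduce from a problem of Balliu et al.

\begin{lemma}[{\cite[Section~7]{BLMOU23}}]\label{lem:path}
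Let $\log n\le D\le n^{o(1)}$. The input is a disjoint union of paths of length $O(D)$, with two marked vertices $s$ and $t$ of degree one. Under the \vs conjecture, no deterministic low-space algorithm with polynomial global memory decides in $o(\log D)$ rounds whether $s$ and $t$ lie on the same path.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Take an instance of Lemma~\ref{lem:path}. Connected components, distances from $s$, and the \mso sentence expressing $s$--$t$ connectivity each solve it directly. The other problems solve it after a modification that takes $O(1)$ rounds.
\begin{itemize}
\item Add the edge $\{s,t\}$, unless it is already present, and make it the heaviest edge. The new edge is in the minimum spanning forest exactly if $s$ and $t$ lie on different paths.
\item Subdivide every edge, so that each of the $p=n-m$ paths has an odd number of vertices. Attach one new leaf to $s$ and one to $t$. A maximum matching misses $p$ vertices if $s$ and $t$ lie on the same path, and $p-2$ vertices otherwise.
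\item Add a copy of $K_{3,3}$ with one edge $\{x,y\}$ removed, and join $x$ to $s$ and $y$ to $t$. The result is nonplanar exactly if $s$ and $t$ lie on the same path.
\end{itemize}
All these graphs have degree at most three, constant treewidth and diameter $O(D)$.

(ii) Take a \vs instance with $N$ vertices and give its edges weight one. Join a new vertex to all $N$ vertices by edges of weight two. The result is one wheel, or two wheels with a common center. It is planar and has treewidth three, diameter two and maximum degree $N$. Pad it with disjoint edges until it has $n\ge N^{1/(\delta+\varepsilon)}$ vertices. The number of edges of weight two in a minimum spanning forest equals the number of cycles. The local memory is $O(n^\delta)=O(N^{\delta/(\delta+\varepsilon)})$ and the global memory is polynomial in $N$. An algorithm with $o(\log n)=o(\log N)$ rounds would therefore contradict the conjecture.

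(iii) Take a \vs instance with $N$ vertices and edges of weight one. Add a balanced binary tree with edges of weight two, whose leaves are the $N$ vertices in the order of their identifiers. The graph has degree three and diameter $O(\log N)$. A minimum spanning tree has $N-1$ edges of weight one if there is one cycle, and $N-2$ if there are two.
\end{proof}

\appendix

\section{\mpc Implementation Details}\label{sec:mpc}

\paragraph{Basic Operations.}
Sorting and prefix sums take $O(1)$ deterministic rounds with linear global memory~\cite{GSZ11}. They allow us to remove duplicates, to compute sums and minima by key, and to answer a batch of lookups, even if many lookups have the same key. Contractions, the offers in Section~\ref{sec:forest}, and the search for homes use only these operations. In particular, the edges of a hub never have to be on one machine. In Step~2(a) of \refi, duplicate edges between pieces are removed before a group is gathered.

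\paragraph{Local Tasks.}
Whenever groups, components, blocks or clusters are sent to single machines, we pack them by prefix sums. The number of machines is then proportional to their total size divided by $n^\delta$, rounded up. A machine processes its tasks one after another and reuses its workspace. To find a $\kappa$-decomposition of a graph with $N$ vertices, it enumerates elimination orderings. This needs $O(\kappa N)$ words beyond the graph itself, and it produces a decomposition with at most $N$ bags. We always have $N\le W(b+1)$ and $\kappa\le b$, so the space suffices by~\eqref{eq:par}.

\paragraph{Computing the Pieces.}
Consider a rooted forest of depth $h$. Let $a_i(v)$ be the ancestor of $v$ at distance $2^i$, if there is one. Let $s_i(v)$ be the number of descendants of $v$ at distance less than $2^i$, so that $s_0(v)=1$. Then
\[
a_{i+1}(v)=a_i(a_i(v)),\qquad s_{i+1}(v)=s_i(v)+\sum_{u:\,a_i(u)=v}s_i(u).
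\]
All subtree sizes are thus known after $O(\log h)$ rounds, with $O(1)$ words per vertex. Give each non-root vertex an offset, equal to one plus the total size of the subtrees of its earlier siblings. The preorder number of a vertex is the sum of the offsets on its path to the root, which pointer doubling computes in $O(\log h)$ rounds. A vertex decides whether it is a $j$-head from its own preorder interval and that of its parent. One more run of pointer doubling, for each of the $J+1$ levels, finds the nearest head above every vertex.

\end{document}
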